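# A sharp exponent for backtracking, local search and greedy decoding in random group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k\sim n^\theta$ out of $n$ individuals are infected and that each individual joins $\Theta(\log n)$ out of $m=\Theta(k\log n)$ tests at random. For $\theta<1/2$ there is a range of $m$ in which exhaustive search finds the infected individuals but the greedy algorithm SCOMP does not [Coja-Oghlan et al. 2019]. We decode in this range in time $\exp((\gamma+\varepsilon)k\log(n/k))$, for an explicit $\gamma$ that is smaller than the exponent of exhaustive search. We prove that $\gamma$ is optimal for three classes of algorithms whose partial solutions have size at most $kn^{o(1)}$:

- backtracking guided by any function of the partial solution;
- local Markov chains with any such function as energy, started in equilibrium among the sets with few infected members;
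- greedy algorithms with restarts.

The same constant determines, to first order, how many additional tests these greedy algorithms need to find almost all infected individuals.

## 1. Introduction

### 1.1. Background and motivation

Group testing seeks the few infected members of a large population by means of pooled tests. A test is positive exactly if its pool contains an infected individual. In the standard random design $\mathbf G=\mathbf G(n,m,\Delta)$, each of the $n$ individuals independently draws $\Delta$ of the $m$ tests uniformly with replacement. We call this sequence of tests the *column* of the individual. The set $V_1$ of infected individuals is a uniformly random set of size $k\sim n^\theta$, independent of $\mathbf G$.

Let $\Lambda=k\log(n/k)$. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [5] established two thresholds for this design:

$$m_{\inf}=\max\Big\{\frac1{\log2},\frac{\theta}{(1-\theta)\log^22}\Big\}\Lambda,\qquad m_{\rm alg}=\max\Big\{1,\frac\theta{1-\theta}\Big\}\frac{\Lambda}{\log^22}.$$

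Above $m_{\inf}$, and for suitable $\Delta$, the set $V_1$ is the unique solution of a minimum vertex cover problem. Exhaustive search finds it in time $\exp(O(\Lambda))$. Below $m_{\rm alg}$ the greedy vertex cover algorithm SCOMP [1] fails.

For $\theta<1/2$ the thresholds differ, and between them the two results describe opposite extremes. One algorithm tries every candidate, while the other never reconsiders a choice. How much searching is really needed? Could a better greedy rule, some backtracking or a random walk bring the time down to $\exp(o(\Lambda))$?

We answer these questions, including the constant in the exponent, for the classes of algorithms defined below. The lower bounds allow unlimited computation. They restrict only the information on which a decision may depend.

### 1.2. The search exponent

Fix $0<\theta<1$ and $c,d>0$. We assume throughout that

$$m\sim c\Lambda,\qquad \Delta\sim d\log(n/k),\qquad \nu=d/c,$$

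and that algorithms know these parameters and $k$. Let $h(z)=-z\log z-(1-z)\log(1-z)$ and define

$$\Phi(t)=t-c\Big(h(e^{-\nu})-e^{-\nu t}\,h\big(e^{-\nu(1-t)}\big)\Big),\qquad \gamma=\max_{0\le t\le1}\Phi(t).\tag{1}$$

The maximum is attained at a unique $t_*<1$. If $c<\log^{-2}2$, then $\gamma>0$ for every $d$ (Lemma 2.1). The positive results assume that

$$c\,h(e^{-\nu})>1\qquad\text{and}\qquad -d\log(1-e^{-\nu})>\frac\theta{1-\theta}.\tag{2}$$

For the usual choice $d=c\log2$, condition (2) says precisely that $\lim m/m_{\inf}>1$.

Call a function of a set or sequence $S$ of individuals *intrinsic* if its value is determined by $S$, the columns of the members of $S$, and the results of all tests. It may also use a random seed independent of $(\mathbf G,V_1)$. An example is the number of positive tests that contain no member of $S$.

A *backtracking search of capacity $R$* explores the tree of all sequences of at most $R$ distinct individuals. It is specified by an intrinsic score with values in $\mathbb R\cup\{-\infty\}$. It starts at the empty sequence. In each step it visits the unvisited node of highest finite score whose parent has been visited, breaking ties lexicographically. This includes depth-first and best-first search with arbitrary intrinsic branching and pruning rules, such as the greedy rule of SCOMP with chronological backtracking.

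**Theorem 1.1.** *Let $\varepsilon>0$.*

*(i) If (2) holds, then there is a backtracking search of capacity $2k$ that outputs $V_1$ w.h.p. in time $\exp((\gamma+\varepsilon)\Lambda)$ and polynomial space.*

*(ii) If $\gamma>0$, then for any backtracking search of capacity $kn^{o(1)}$, w.h.p. each of the first $\exp((\gamma-\varepsilon)\Lambda)$ visited nodes contains fewer than $t_*k$ infected individuals.*

By comparison, trying all $k$-sets of individuals without a negative test takes time $\exp((\Phi'(0)+o(1))\Lambda)$. The table gives both exponents for $d=c\log 2$ and $\theta\le\log2/(1+\log2)$. Its first column is a limit from above, and its last corresponds to $m_{\rm alg}$.

| $m/m_{\inf}$ | 1 | 1.1 | 1.2 | 1.3 | 1.4 | $1/\log 2$ |
|---|---|---|---|---|---|---|
| exhaustive search | 0.307 | 0.238 | 0.168 | 0.099 | 0.030 | 0 |
| $\gamma$ | 0.129 | 0.080 | 0.042 | 0.015 | 0.0014 | 0 |

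At $m=(1-\xi)m_{\rm alg}$ exhaustive search has exponent $\xi$, whereas $\gamma\sim\xi^2/(2-2\log2)$ as $\xi\to0$.

A Markov chain can revise its choices in any order. Even so, it meets the same exponent.

**Theorem 1.2.** *Let $\varepsilon>0$.*

*(i) Suppose that (2) holds. There is a family $\mathcal F$ of sets of size at most $2k$, with intrinsic indicator function, such that w.h.p. the following is true. The chain that adds or removes a uniformly random individual whenever the result lies in $\mathcal F$ reaches $V_1$ from every state in $\mathcal F$ in expected time at most $\exp((\gamma+\varepsilon)\Lambda)$.*

*(ii) Suppose that $\gamma>0$, $0<\delta<t_*$ and $s=o(k)$. Let $w\ge0$ be an intrinsic weight supported on sets of size at most $kn^{o(1)}$. W.h.p. the following holds for every Markov chain that leaves $w$ invariant and adds at most $s$ individuals per step. Start the chain from $w$ conditioned on the sets with fewer than $\delta k$ infected members, provided these have positive weight. Then with probability $1-o(1)$ it visits no set with $t_*k$ or more infected members within $\exp((\gamma-\varepsilon)\Lambda)$ steps.*

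### 1.3. Greedy algorithms and additional tests

A *greedy algorithm of capacity $R$* knows the test results and maintains an initially empty *shortlist*, whose size must never exceed $R$. It repeats the following steps finitely often.

1. Choose a linearly ordered set of pairs (individual, possible column).
2. Receive the first such pair that consists of an unrevealed individual and its true column, or learn that there is none. The revealed individual joins the shortlist.
3. Permanently discard any number of members of the shortlist.

The output is a subset of the final shortlist. Choices may be random and may depend on everything revealed so far, including the columns of discarded individuals.

SCOMP and the simpler algorithm DD [1] are greedy algorithms of capacity $3m$. Indeed, two requests per positive test show whether it has just one member without a negative test, and each greedy step of SCOMP needs one further request. The model also permits other selection rules, look-ahead, and arbitrary optimisation within the shortlist.

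For $b\ge0$ let $\gamma_b=\max_{0\le t\le1}(\Phi(t)-bt)$, so that $\gamma_0=\gamma$.

**Theorem 1.3.** *Suppose that $\gamma_b>0$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. Consider at most $\exp((\gamma_b-\varepsilon)\Lambda)$ greedy algorithms of capacity $k(n/k)^{b+o(1)}$, chosen independently of $(\mathbf G,V_1)$. W.h.p. the final shortlist of every one of them misses more than $\delta k$ infected individuals.*

We have $\gamma_b>0$ whenever $b<\Phi'(0)$. In that case $k(n/k)^{\Phi'(0)+o(1)}$ individuals have no negative test [5, Proposition 2.3]. So exponentially many restarts are needed as soon as the capacity falls polynomially short of this number.

Instead of searching, we could conduct more tests. Each well-designed test turns out to be worth a factor of two in the number of restarts.

**Theorem 1.4.** *Let $\varepsilon>0$.*

*(i) Suppose that (2) holds. There is a random non-adaptive design $\mathbf G'$ with at most $(\gamma+\varepsilon)\Lambda/\log2$ tests, independent of $(\mathbf G,V_1)$, such that w.h.p. $V_1$ can be recovered in polynomial time from $\mathbf G,\mathbf G'$ and their results. The first phase of the decoder is a greedy algorithm of capacity $2k$ that is told $\mathbf G'$ and its results. It misclassifies $o(k)$ individuals w.h.p.*

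*(ii) Suppose that $\gamma>\varepsilon$. A greedy algorithm of capacity $kn^{o(1)}$ that conducts at most $(\gamma-\varepsilon)\Lambda/\log2$ additional tests of its own choice, even adaptively, misses $\Omega(k)$ infected individuals w.h.p.*

For example, let $\theta\le\log2/(1+\log2)$ and let $m$ be just above $m_{\inf}$. Then about $13\%$ more tests make $\mathbf G$ efficiently decodable, while $m_{\rm alg}$ exceeds $m_{\inf}$ by about $44\%$.

### 1.4. Discussion and related work

Johnson, Aldridge and Scarlett [11] showed that DD succeeds above $m_{\rm alg}$; see [2] for a survey. We know of no earlier analysis of a decoder for $\mathbf G$ that improves on the exponent of exhaustive search below $m_{\rm alg}$. For $\theta<1/2$ and $\Delta=\Theta(\log n)$, Theorem 1.3 extends the converse of [5] from two algorithms to a whole class, and from one run to the optimal exponential number of runs. A different, spatially coupled design can be decoded efficiently down to $m_{\inf}$ [6], but that decoder does not apply to $\mathbf G$.

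Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik [7] gave evidence of hardness for small $\theta$ through low-degree lower bounds for a related detection problem. For the Bernoulli design, Iliopoulos and Zadik [8] suggested that Markov chains might decode efficiently down to the information-theoretic threshold. Lovig and Zadik [13] disproved this for small $\theta$ and for low-temperature chains on $k$-sets whose energy counts unexplained tests. Theorem 1.2(ii) also holds for the Bernoulli design (Remark 4.2). It covers every $\theta$, every $c<\log^{-2}2$ and every intrinsic energy, and on $\mathbf G$ it is sharp under (2).

Several ingredients are borrowed:

- The entropy terms in (1) are familiar from information-theoretic analyses [2, 14]. There they enter through $\Phi(1)-\Phi(t)$, which governs the number of wrong solutions.
- Screening blocks of individuals by their unexplained tests, followed by local corrections, is the strategy of [6].
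- The unequal degrees in $\mathbf G'$ are inspired by power allocation in sparse superposition codes [12].
- Our greedy model extends the priority algorithms of Borodin, Nielsen and Rackoff [4].
- Bounding search time by a guessing problem goes back to work on sequential decoding [3, 9]. The step from a bottleneck to a hitting time is standard [10].

The new ingredient is a deletion argument. When a search first assembles $tk$ infected individuals, it would have done so at least as quickly had the other infected individuals been removed from the design, with the test results unchanged. After this removal the task is information-theoretically hard.

We do not claim that $\gamma$ is optimal among all algorithms. In particular, the lower bounds do not cover rules that consult the entire graph, such as pruning by linear programming or guidance by Belief Propagation. Theorem 1.2(ii) concerns only the stated initial distribution.

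### 1.5. Notation

We write $V=[n]$ for the population and $V_0=V\setminus V_1$ for the healthy individuals. For $S\subseteq V$, let $\partial S$ be the set of tests containing a member of $S$, and let $\mathbf G_S$ be the list of columns of $S$. Thus $Y=\partial V_1$ is the set of positive tests. A test is *private* to $x\in V_1$ if $x$ is its only infected member. Logarithms are natural, $z_+=\max\{z,0\}$, and w.h.p. means with probability $1-o(1)$ as $n\to\infty$.

## 2. Getting started

We begin with the shape of $\Phi$ and the typical coverage of infected sets. Lemmas 2.1, 2.2 and 2.5 are proved in the appendix.

**Lemma 2.1.** *We have $\Phi(0)=0$, $\Phi(1)=1-c\,h(e^{-\nu})$ and*

$$\Phi'(t)=1+d\,e^{-\nu t}\log\big(1-e^{-\nu(1-t)}\big).\tag{3}$$

*The derivative decreases strictly from $\Phi'(0)\in[1-c\log^22,\,1)$ to $-\infty$. Hence $\gamma=\int_0^1\Phi'(t)_+\,dt$.*

**Lemma 2.2.** *There is a sequence $\xi_n\to0$ with the following property. Call a set $T$ of tests $t$-typical if $\big||T|-(1-e^{-\nu t})m\big|\le\xi_nm$. Then the event*

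$$\mathcal T=\{\partial A\text{ is }(|A|/k)\text{-typical for every }A\subseteq V_1\}$$

*holds w.h.p. Moreover, w.h.p. no test contains more than $\log n$ infected individuals.*

Two consequences of symmetry will be used repeatedly.

**Lemma 2.3.** *Fix $B\subseteq V$, a $t$-typical set $T$ and a $1$-typical set $Y_0$. Uniformly in these choices,*

$$\mathbb P[T\cup\partial B=Y_0]\le\exp\Big(-m\,e^{-\nu t}h\big(e^{-\nu(1-t)}\big)+o(m)\Big).$$

*Proof.* We may assume that $T\subseteq Y_0$. The law of $\partial B$ is invariant under permutations of the tests. Hence all $\binom{m-|T|}{m-|Y_0|}$ supersets of $T$ of size $|Y_0|$ are equally likely values of $T\cup\partial B$. The probability is at most the reciprocal of this number, and Stirling's formula gives the claim. ∎

**Lemma 2.4.** *Fix sets of tests $T\subseteq Y_0$ with $|T|<m$. The probability that a random column lies inside $Y_0$ and has at least $u$ entries outside $T$ is at most*

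$$\Big(1-\frac{m-|Y_0|}{m-|T|}\Big)^u.$$

*Proof.* Condition on which entries fall outside $T$. These entries are independent and uniform on the complement of $T$, and all of them must lie in $Y_0$. ∎

The last lemma is known from [5, Section 3] when $d=c\log2$. We need it for general $d$.

**Lemma 2.5.** *If (2) holds, then there is $\beta>0$ such that w.h.p. every infected individual has at least $2\beta\Delta$ private tests, and $V_1$ is the only $k$-set $S$ with $\partial S=Y$.*

## 3. The upper bound

Once a fraction $t$ of $V_1$ is known, the remaining infected individuals stand out because they lie in many unexplained tests. Screening by this property leaves about $(n/k)^{\Phi'(t)}$ healthy candidates per infected individual. So guessing is needed only up to $t_*$, and its total cost is the integral of $\Phi'_+$.

To make this precise, split $V$ into consecutive intervals $X_1,\dots,X_\ell$ whose sizes differ by at most one, where $\ell$ is a large constant. Put $t_i=(i-1)/\ell$ and $S_{<i}=S\cap(X_1\cup\dots\cup X_{i-1})$. Since $\Phi'_+$ is non-increasing and at most one,

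$$\frac1\ell\sum_{i=1}^\ell\Phi'(t_i)_+\le\gamma+\frac1\ell.\tag{4}$$

Let $\eta>0$ be small. We say that $x\in X_i$ *passes against* a set $T$ of tests if its column lies inside $Y$ and has at least $(e^{-\nu t_i}-\eta)\Delta$ entries outside $T$.

**Lemma 3.1.** *Fix $\ell$ and $\zeta>0$. For every sufficiently small $\eta>0$ the following holds for all $i$.*

*(i) Condition on $V_1$ and its columns, and suppose that $\mathcal T$ occurs. Fix $T\subseteq Y$ with $|T|\ge(1-e^{-\nu t_i}-\eta)m$. For large $n$, a healthy $x\in X_i$ passes against $T$ with probability at most $p_i=(n/k)^{\Phi'(t_i)-1+\zeta}$.*

*(ii) W.h.p. $|V_1\cap X_i|\sim k/\ell$, and all but $k^{1-\Omega(1)}$ members of $V_1\cap X_i$ pass against $\partial(V_1)_{<i}$.*

*Proof.* By Lemma 2.4 the probability in (i) is at most

$$\Big(1-\frac{e^{-\nu}-o(1)}{e^{-\nu t_i}+\eta}\Big)^{(e^{-\nu t_i}-\eta)\Delta}.$$

By (3), this is at most $p_i$ if $\eta$ is small.

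The first claim in (ii) follows from Chebyshev's inequality. Together with Lemma 2.2 it shows that w.h.p. $\partial(V_1)_{<i}$ misses $(e^{-\nu t_i}+o(1))m$ tests. Condition on $V_1$ and on such columns of $(V_1)_{<i}$. For $x\in V_1\cap X_i$ the number of entries outside $\partial(V_1)_{<i}$ has distribution $\mathrm{Bin}(\Delta,e^{-\nu t_i}+o(1))$. Hence $x$ fails with probability at most $\exp(-\eta^2\Delta)=n^{-\Omega(1)}$. Markov's inequality completes the proof. ∎

Let $\mathcal F$ be the family of all $S\subseteq V$ with the following properties.

- **F1.** $\partial S\subseteq Y$, and $|S\cap X_i|\le(1+\eta)k/\ell$ for all $i$.
- **F2.** If $S\cap X_i\ne\emptyset$, then $|\partial S_{<i}|\ge(1-e^{-\nu t_i}-\eta)m$.
- **F3.** With at most $\eta k$ exceptions in total, each $x\in S\cap X_i$ passes against $\partial S_{<i}$.

Membership of $\mathcal F$ is intrinsic and can be checked in polynomial time. Moreover, $\mathcal F$ is closed under deleting the largest element of a set.

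**Proposition 3.2.** *For every $\varepsilon>0$ there are $\ell$ and $\eta<1$ such that w.h.p. $V_1\in\mathcal F$ and $|\mathcal F|\le\exp((\gamma+\varepsilon/2)\Lambda)$.*

*Proof.* Lemmas 2.2 and 3.1(ii) show that $V_1\in\mathcal F$ w.h.p.

To bound $|\mathcal F|$, condition on $V_1$ and its columns, with $\mathcal T$ occurring. We specify $S$ by its infected members, by its at most $\eta k$ exceptional healthy members, and by its $j_i$ other healthy members in each $X_i$. Expose the healthy columns block by block. The set $\partial S_{<i}$ is known before block $i$ is exposed. If it complies with F1 and F2, then the $j_i$ individuals all pass with probability at most $p_i^{j_i}$, by Lemma 3.1(i). Therefore

$$\mathbb E|\mathcal F|\le2^k(n+1)^{\eta k}\prod_{i=1}^\ell\ \sum_{j\le(1+\eta)k/\ell}\frac{(np_i)^j}{j!}.$$

Now $np_i\le k(n/k)^{\Phi'(t_i)_++\zeta}$ and $\sum_jk^j/j!\le e^k$. Using (4), we obtain

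$$\frac{\log\mathbb E|\mathcal F|}{\Lambda}\le(1+\eta)\Big(\gamma+\frac1\ell+\zeta\Big)+\frac\eta{1-\theta}+o(1).$$

Choose $\ell$ large, then $\zeta$ small, then $\eta$ small, so that the right-hand side is less than $\gamma+\varepsilon/4$. Markov's inequality gives the claim. ∎

*Proof of Theorem 1.1(i).* If a sequence is increasing and its underlying set lies in $\mathcal F$, let its score be its length. Give all other sequences score $-\infty$. The resulting search is a depth-first traversal of $\mathcal F$, and it needs polynomial space and polynomial time per node. Output the first $k$-set $S$ with $\partial S=Y$. By Proposition 3.2 and Lemma 2.5, w.h.p. this set is $V_1$ and is found within the stated time. ∎

*Proof of Theorem 1.2(i).* The chain is symmetric, and each permitted move has probability $1/n$. By the commute time identity, the expected time to get from a state to a given neighbouring state is at most $n|\mathcal F|$. If $V_1\in\mathcal F$, then every state is joined to $V_1$ by a path through $\emptyset$ of length at most $3k$. So the expected hitting time is at most $3kn|\mathcal F|$, and Proposition 3.2 applies. ∎

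## 4. The lower bound

All the lower bounds follow from one inequality. A *guessing rule of capacity $R$* receives a set $U\subseteq V$, the columns $\mathbf G_U$ and a set of tests. It returns a random set $\mathbf S\subseteq U$ of size at most $R$.

For $A\subseteq V_1$, let $\pi(A)$ be the probability that $\mathbf S\supseteq A$ when the rule receives

$$U=V_0\cup A,\qquad \mathbf G_{V_0\cup A},\qquad Y.$$

Thus the columns of $V_1\setminus A$ are withheld, although these individuals still contribute to the test results.

**Proposition 4.1.** *Let $b\ge0$ and $R\le k(n/k)^{b+o(1)}$. Uniformly over all guessing rules of capacity $R$ and all $1\le j\le k$, with $t=j/k$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal T}\sum_{A\subseteq V_1,\,|A|=j}\pi(A)\Big]\le\exp\big(-(\Phi(t)-bt-o(1))\Lambda\big).$$

*Proof.* For disjoint $A,B\subseteq V$, let $\pi(A\mid B,Y_0)$ be the probability that $\mathbf S\supseteq A$ on input $(V\setminus B,\mathbf G_{V\setminus B},Y_0)$. Writing $V_1=A\cup B$, we bound the expectation by

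$$\binom nk^{-1}\sum_{|B|=k-j}\ \sum_{Y_0}\ \sum_{A\subseteq V\setminus B,\,|A|=j}\mathbb E\Big[\pi(A\mid B,Y_0)\,\mathbf 1\{\partial A\text{ is }t\text{-typical},\ \partial A\cup\partial B=Y_0\}\Big].$$

Here $Y_0$ ranges over the $1$-typical sets, of which there are at most $\exp(m\,h(e^{-\nu})+o(m))$.

Neither $\pi(A\mid B,Y_0)$ nor $\partial A$ depends on the columns of $B$. We can therefore average over these columns first and apply Lemma 2.3. Next, $\sum_A\pi(A\mid B,Y_0)\le\binom Rj$, because $|\mathbf S|\le R$. The expectation is thus at most

$$\frac{\binom n{k-j}}{\binom nk}\binom Rj\exp\Big(m\,h(e^{-\nu})-m\,e^{-\nu t}h\big(e^{-\nu(1-t)}\big)+o(m)\Big).$$

Finally,

$$\frac{\binom n{k-j}}{\binom nk}\le\Big(\frac k{n-k}\Big)^j=e^{-t\Lambda+o(\Lambda)},\qquad \binom Rj\le\Big(\frac Rk\Big)^je^k\le e^{bt\Lambda+o(\Lambda)}.$$

The assertion follows from (1) and $m\sim c\Lambda$. ∎

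Since the bound is uniform over guessing rules, we may fix all random seeds in the following proofs.

*Proof of Theorem 1.1(ii).* Let $j=\lceil t_*k\rceil$ and $N=\lceil\exp((\gamma-\varepsilon)\Lambda)\rceil$, where we may assume that $\varepsilon<\gamma$. Define a guessing rule as follows. Run the search on the tree of sequences from $U$, which is possible because the score is intrinsic. Return the members of one of the first $N$ visited nodes, chosen uniformly. If there are fewer nodes, pad the list with empty sequences.

Suppose that one of the first $N$ nodes of the original search has at least $j$ infected members. The first such node $v$ has exactly $j$. Let $A$ be the set of these members and let $U=V_0\cup A$.

The original search visits the sequences from $U$ in the same order as the restricted search. To see this, suppose that the two orders agree so far. The parent of a sequence from $U$ is again a sequence from $U$, so both searches have the same sequences from $U$ available, with the same scores. The next one that the original search visits is the best of them, and this is also the choice of the restricted search.

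Hence $v$ is among the first $N$ nodes of the restricted search, and $\pi(A)\ge1/N$. By Proposition 4.1 and Markov's inequality, the probability that such an $A$ exists is at most

$$\mathbb P[\mathcal T^c]+N\exp(-(\gamma-o(1))\Lambda)=o(1).\qquad∎$$

*Proof of Theorem 1.2(ii).* Let $Z_j$ be the total weight of the sets with exactly $j$ infected members, and let $Z_{\le j}=Z_0+\dots+Z_j$. Consider the rule that returns $S\subseteq U$ with probability proportional to $w(S)$, or $\emptyset$ if all these weights vanish. With the convention $0/0=0$, for $j\geq1$ we have

$$\sum_{A\subseteq V_1,\,|A|=j}\pi(A)=\sum_{A\subseteq V_1,\,|A|=j}\frac{\sum_{S:\,S\cap V_1=A}w(S)}{\sum_{S:\,S\cap V_1\subseteq A}w(S)}\ge\frac{Z_j}{Z_{\le j}}.$$

Proposition 4.1, Markov's inequality and a union bound show that w.h.p.

$$Z_j\le\exp\big(-(\Phi(j/k)-o(1))\Lambda\big)Z_{\le j}\qquad\text{for all }1\le j\le k.\tag{5}$$

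Assume (5). Put $j_0=\lceil\delta k\rceil$, $j_*=\lceil t_*k\rceil$ and $Z=Z_{\le j_0-1}>0$. For $j_0\le j\le j_*+s$ the values $\Phi(j/k)$ are bounded below by a positive constant. So (5) gives $Z_{\le j}\le(1+e^{-\Omega(\Lambda)})Z_{\le j-1}$ in this range, whence $Z_{\le j_*+s}\le2Z$. Applying (5) once more, we get

$$\sum_{j=j_*}^{j_*+s}Z_j\le\exp(-(\gamma-o(1))\Lambda)\,Z.\tag{6}$$

The initial distribution is bounded pointwise by $w/Z$. Since $w$ is invariant, this bound holds at all times. When the chain first has at least $j_*$ infected members, it has at most $j_*+s$. The theorem now follows from (6) and a union bound over the time steps. ∎

*Proof of Theorem 1.3.* Let $t\in(0,1)$ maximise $\Phi(t)-bt$, and put $j=\lfloor tk\rfloor$. Choose $0<\delta<\min\{1-t,\ \varepsilon(1-\theta)/2\}$.

Fix one greedy algorithm, of capacity $R$. It defines a guessing rule of capacity $R+k$ as follows. Choose $r\in[n]$ uniformly and run the algorithm, answering its requests from $U$ only, until the $r$th individual has joined the shortlist. Return this shortlist together with $\lfloor\delta k\rfloor$ independent uniform members of $U$. Return $\emptyset$ if the run does not get that far.

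Suppose that in the original run the final shortlist misses at most $\delta k$ infected individuals. Then at least $j$ infected individuals are revealed. Let $A$ consist of the first $j$ of them. Until the last member of $A$ is revealed, no answer involves $V_1\setminus A$. Deleting $V_1\setminus A$ therefore changes none of these answers, and the run on $U=V_0\cup A$ agrees with the original run up to that moment.

Discarding is permanent, so at that moment the shortlist misses at most $\delta k$ members of $A$. The rule chooses the right $r$ and supplies the missing members with probability at least $n^{-1-\delta k}$. Thus $\pi(A)\ge n^{-1-\delta k}$.

By Proposition 4.1, the probability that $\mathcal T$ occurs and the algorithm misses at most $\delta k$ infected individuals is at most

$$n^{1+\delta k}\exp(-(\gamma_b-o(1))\Lambda)\le\exp(-(\gamma_b-\varepsilon/2-o(1))\Lambda).$$

Sum this bound over all the algorithms and add $\mathbb P[\mathcal T^c]=o(1)$. ∎

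**Remark 4.2.** This section uses only the event $\mathcal T$, the independence of the columns, and their invariance under permutations of the tests. In the Bernoulli design each individual joins each test independently with probability $\nu/k$. There $|\partial A|$ is binomial, and Hoeffding's inequality shows that $\mathcal T$ holds w.h.p., as in the proof of Lemma 2.2. Hence Theorems 1.1(ii), 1.2(ii) and 1.3 hold for that design with the same $\Phi$.

## 5. The additional tests

*Proof of Theorem 1.4(ii).* Fixing the sequence of results of the additional tests turns the algorithm into an ordinary greedy algorithm. There are at most $\exp((\gamma-\varepsilon)\Lambda)$ such sequences, so Theorem 1.3 applies with $b=0$. ∎

For part (i), each block receives just enough new tests to replace the guessing of Section 3. Put

$$c'=\frac{\gamma+\varepsilon}{\log2},\qquad J(y)=-e^{-y}\log(1-e^y/2)\quad(0\le y<\log2).$$

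Lemma 2.1 with $c=1$ and $d=\log2$ shows that $J$ increases from $J(0)=\log2$ and that $\int_0^{\log2}J(y)\,dy=\log2$. Starting from $y_1=0$, define

$$d_i=\frac{\Phi'(t_i)_++\varepsilon/4}{J(y_i)},\qquad y_{i+1}=y_i+\frac{d_i}{c'\ell}\qquad(1\le i\le\ell).\tag{7}$$

**Lemma 5.1.** *If $\ell$ is large enough, then (7) is well defined and $y_{\ell+1}<\log2$.*

*Proof.* Choose $\bar y<\log2$ with $\int_0^{\bar y}J>(\gamma+\varepsilon/2)/c'$. Suppose that $i$ is the first index with $y_{i+1}>\bar y$. The increments in (7) are $O(1/\ell)$ and $J$ is Lipschitz on $[0,\bar y]$. Hence, by (4),

$$\int_0^{\bar y}J(y)\,dy-O(1/\ell)\le\sum_{r\le i}J(y_r)(y_{r+1}-y_r)\le\frac{\gamma+1/\ell+\varepsilon/4}{c'}.$$

For large $\ell$ this contradicts the choice of $\bar y$. ∎

The design $\mathbf G'$ has $m'=\lfloor c'\Lambda\rfloor$ tests. Each member of $X_i$ draws $\Delta_i=\lceil d_i\log(n/k)\rceil$ of them independently and uniformly. Write $\partial'$ for neighbourhoods in $\mathbf G'$. Since $|V_1\cap X_i|\sim k/\ell$ w.h.p., the estimates in the proof of Lemma 2.2 show that w.h.p.

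$$|\partial'(V_1)_{<i}|=(1-e^{-y_i}+o(1))m'\qquad(1\le i\le\ell+1),\tag{8}$$

and that no new test has more than $\log n$ infected members. By Lemma 5.1, at least $(1/2-o(1))m'$ new tests are then negative.

The first phase of the decoder builds a set $S$ block by block. It includes $x\in X_i$ if both of the following hold:

- $x$ passes against $\partial S_{<i}$;
- all new tests of $x$ are positive, and at least $(e^{-y_i}-\eta)\Delta_i$ entries of its new column lie outside $\partial'S_{<i}$.

It stops if $|S|$ reaches $2k$. Given $\mathbf G'$ and its results, this is a greedy algorithm of capacity $2k$: for each block it requests qualifying individuals until none is left.

**Proposition 5.2.** *If $\eta$ is small enough, then $|S\triangle V_1|\le k^{1-\Omega(1)}$ w.h.p.*

*Proof.* We use induction on the blocks. Suppose that $S_{<i}$ and $(V_1)_{<i}$ differ in at most $k^{1-\Omega(1)}$ individuals. Then their neighbourhoods in either design differ in $o(m)$ tests.

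Given $V_1$, the set $S_{<i}$ and all test results are independent of the columns of the healthy members of $X_i$. Let $\zeta=\varepsilon/16$. By Lemma 3.1(i), such an individual meets the first condition with probability at most $(n/k)^{\Phi'(t_i)-1+\zeta}$. By Lemma 2.4 and (8), it independently meets the second with probability at most

$$\big(1-e^{y_i}/2+o(1)\big)^{(e^{-y_i}-\eta)\Delta_i}\le(n/k)^{-d_iJ(y_i)+\zeta},$$

provided that $\eta$ is small. In view of (7), the expected number of healthy individuals accepted from $X_i$ is at most $k(n/k)^{-\varepsilon/8}$. So w.h.p. there are at most $k^{1-\Omega(1)}$ of them.

Now consider the infected members of $X_i$. If $S_{<i}$ were replaced by $(V_1)_{<i}$, then w.h.p. all but $k^{1-\Omega(1)}$ of them would meet both conditions. This follows from Lemma 3.1(ii) and the same binomial estimate in $\mathbf G'$. Any further rejected infected individual shares a test with a healthy member of $S_{<i}$. There are at most $k^{1-\Omega(1)}O(\log^2n)$ such individuals, which completes the induction. ∎

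The second phase removes the remaining errors. With $\beta$ from Lemma 2.5, let $C(S)$ be the set of individuals $x$ that have no negative test in $\mathbf G$ and at least $\beta\Delta$ distinct tests outside $\partial(S\setminus\{x\})$. The next lemma is proved in the appendix.

**Lemma 5.3.** *Suppose that (2) holds and fix $a\in(0,1)$. W.h.p. every $S$ with $|S\triangle V_1|\le k^{1-a}$ satisfies $|C(S)\triangle V_1|\le|S\triangle V_1|/2$.*

*Proof of Theorem 1.4(i).* Run the first phase and then apply $C$ a total of $\lceil\log_2n\rceil$ times. This takes polynomial time. By Proposition 5.2 and Lemma 5.3, the result is $V_1$ w.h.p. ∎

## Appendix A. Preliminaries

### A.1. Proof of Lemma 2.1

The values at $0$ and $1$ are immediate. Put $z=e^{-\nu(1-t)}$. Then $e^{-\nu t}h(z)=e^{-\nu}h(z)/z$, and

$$\frac{d}{dz}\frac{h(z)}z=\frac{\log(1-z)}{z^2},\qquad\frac{dz}{dt}=\nu z.$$

Therefore $\Phi'(t)=1+d\,e^{-\nu}\log(1-z)/z$, which is (3). The function $-\log(1-z)/z=\sum_{r\ge0}z^r/(r+1)$ increases strictly to infinity as $z\to1$.

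Finally, $\Phi'(0)=1-c\log(p)\log(1-p)$ with $p=e^{-\nu}$. The product $\log(p)\log(1-p)$ is positive and is largest at $p=1/2$, where it equals $\log^22$. ∎

### A.2. Proof of Lemma 2.2

Fix $V_1$ and $A\subseteq V_1$. Uniformly in $A$,

$$\mathbb E|\partial A|=m\big(1-(1-1/m)^{|A|\Delta}\big)=\big(1-e^{-\nu|A|/k}+o(1)\big)m.$$

The variable $|\partial A|$ depends on at most $k\Delta=O(m)$ independent choices, each of which affects it by at most one. By the bounded differences inequality, it deviates from its mean by more than $m\log^{-1/4}n$ with probability $\exp(-\Omega(k\sqrt{\log n}))$. A union bound over the $2^k$ sets $A$ proves the first claim.

The number of infected entries in a given test is binomial with bounded mean. It exceeds $\log n$ with probability $n^{-\omega(1)}$, which proves the second claim. ∎

### A.3. Proof of Lemma 2.5

Fix $x\in V_1$ and condition on the other infected columns, assuming that they miss $(e^{-\nu}+o(1))m$ tests, as they do on $\mathcal T$. Each successive entry of the column of $x$ yields a new private test with conditional probability at least $e^{-\nu}-o(1)$. By the Chernoff bound, $x$ has fewer than $2\beta\Delta$ private tests with probability at most

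$$\exp\big(-(1+o(1))\Delta\,D_{\rm KL}(2\beta\,\|\,e^{-\nu})\big).$$

As $\beta\to0$, the divergence tends to $-\log(1-e^{-\nu})$. By the second condition in (2), the bound is $o(1/k)$ for small $\beta$. A union bound proves the first claim.

Now condition on $V_1$ and its columns, and assume that $\mathcal T$ and the first claim hold. Any other $k$-set has the form $A\cup H$, where $A\subseteq V_1$, $H\subseteq V_0$ and $|H|=k-|A|=r\ge1$. Choose a constant $\rho>0$ so small that $(2\nu\rho)^{2\beta\Delta}\le n^{-3}$ for large $n$.

Suppose first that $r<\rho k$. If $\partial(A\cup H)=Y$, then the $r\Delta$ entries of $H$ cover the at least $2\beta\Delta r$ private tests of $V_1\setminus A$. This has probability at most $(r\Delta/m)^{2\beta\Delta r}\le n^{-3r}$. There are at most $n^{2r}$ pairs $(A,H)$, so these values of $r$ contribute $o(1)$ solutions in expectation.

Suppose next that $r\ge\rho k$, and put $t=1-r/k$. There are at most $2^k\binom nr\le\exp((1-t+o(1))\Lambda)$ pairs $(A,H)$. By Lemma 2.3 the expected number of solutions among them is at most

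$$\exp\big((\Phi(1)-\Phi(t)+o(1))\Lambda\big).$$

Concavity gives $\Phi(t)\ge t\Phi(1)$, and $\Phi(1)<0$ by (2). Hence $\Phi(1)-\Phi(t)\le\rho\Phi(1)<0$. Summing over $r$ completes the proof. ∎

## Appendix B. Proof of Lemma 5.3

We first show that w.h.p. every $U\subseteq V$ with $1\le|U|\le3k^{1-a}$ satisfies

$$\Delta|U|-|\partial U|<\beta\Delta|U|/6.\tag{9}$$

Expose the entries of a fixed set of size $u$ one at a time. Each repeats an earlier entry with conditional probability at most $u\Delta/m=n^{-\Omega(1)}$. Thus (9) fails with probability at most

$$2^{u\Delta}(u\Delta/m)^{\beta\Delta u/6}=\exp(-\Omega(u\log^2n)).$$

This suffices for a union bound over $u$ and over the at most $n^u$ sets of size $u$.

Assume (9) and the conclusion of Lemma 2.5. Let $E=S\triangle V_1$ and $E'=C(S)\triangle V_1$. Every $x\in E'$ has at least $\beta\Delta$ tests that contain a member of $E\setminus\{x\}$:

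- If $x$ is infected, then more than $\beta\Delta$ of its private tests contain a member of $S\setminus\{x\}$. These members are healthy.
- If $x$ is healthy, then it has at least $\beta\Delta$ positive tests without a member of $S\setminus\{x\}$. Each of them contains an infected individual outside $S$.

Suppose that $|E'|>|E|/2$. Choose $D\subseteq E'$ of size $\lfloor|E|/2\rfloor+1$ and put $U=E\cup D$. Then $|U|\le3|D|$ and $|U|\le3k^{1-a}$. At least $\beta\Delta|D|$ entries of $U$ lie in tests that receive two or more entries of $U$. Consequently,

$$\Delta|U|-|\partial U|\ge\beta\Delta|D|/2\ge\beta\Delta|U|/6,$$

which contradicts (9). ∎

## References

[1] M. Aldridge, L. Baldassini, O. Johnson: Group testing algorithms: bounds and simulations. IEEE Trans. Inf. Theory 60 (2014).

[2] M. Aldridge, O. Johnson, J. Scarlett: Group testing: an information theory perspective. Found. Trends Commun. Inf. Theory 15 (2019). arXiv:1902.06002.

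[3] E. Arıkan: An inequality on guessing and its application to sequential decoding. IEEE Trans. Inf. Theory 42 (1996).

[4] A. Borodin, M. Nielsen, C. Rackoff: (Incremental) priority algorithms. Algorithmica 37 (2003).

[5] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick: Information-theoretic and algorithmic thresholds for group testing. IEEE Trans. Inf. Theory 66 (2020). arXiv:1902.02202.

[6] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick: Optimal group testing. Combin. Probab. Comput. 30 (2021). arXiv:1911.02287.

[7] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. Wein, I. Zadik: Statistical and computational phase transitions in group testing. Proc. COLT (2022). arXiv:2206.07640.

[8] F. Iliopoulos, I. Zadik: Group testing and local search: is there a computational-statistical gap? Proc. COLT (2021). arXiv:2011.05258.

[9] I. Jacobs, E. Berlekamp: A lower bound to the distribution of computation for sequential decoding. IEEE Trans. Inf. Theory 13 (1967).

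[10] M. Jerrum: Large cliques elude the Metropolis process. Random Structures Algorithms 3 (1992).

[11] O. Johnson, M. Aldridge, J. Scarlett: Performance of group testing algorithms with near-constant tests per item. IEEE Trans. Inf. Theory 65 (2019). arXiv:1612.07122.

[12] A. Joseph, A. Barron: Fast sparse superposition codes have near exponential error probability for $R<C$. IEEE Trans. Inf. Theory 60 (2014).

[13] M. Lovig, I. Zadik: On the MCMC performance in Bernoulli group testing and the random max set-cover problem. Preprint (2024).

[14] J. Scarlett, V. Cevher: Phase transitions in group testing. Proc. SODA (2016).
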